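# Reliability of Interval Predictor Models: A Proof from One Linear Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the reliability theorem of Campi, Calafiore and Garatti for interval predictors. The theorem concerns a model obtained as the unique solution of a convex program in $d$ variables, built from $N$ independent and identically distributed observations of which $k<N-d$ are discarded by an arbitrary rule. We obtain the original bound, strict inequality included, without calling on the support constraint theorem, Helly's theorem or a separation theorem. Their place is taken by a single linear dependence among directions of improvement at the solution, which is split by sign in the manner of Radon. The classical sample compression count completes the proof.

*Key words:* Interval Prediction, Scenario Optimization, Discarded Constraints, Convexity, Sample Compression.

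## 1 Introduction

This paper revisits the proof of a distribution-free guarantee for *interval predictor models* (IPMs), which forecast an output by means of a range of values.

In the approach of Campi, Calafiore and Garatti [6], one selects from a given class the tightest model that agrees with the data, possibly after some observations have been set aside. Their main result, Theorem 3 in [6], bounds the probability that this procedure delivers an unreliable model. Its proof has a geometric half, showing that $d$ observations suffice to reproduce the model, and a probabilistic half, in which the other observations act as a test set. The geometric half carries the difficulty. It depends on a theorem on support constraints imported from [4], and results of this type are customarily derived from Helly's theorem.

### 1.1 Objectives of this paper

Our aim is to replace that chain of results by one direct step. Suppose that more than $d$ constraints were all indispensable. Dropping any one of them would allow the solution to move to a better point, and these displacements would be linearly dependent. Separating the positive from the negative coefficients gives *one displacement written in two ways, with no index in common*. Each constraint is respected by one of the two expressions. The displacement therefore leads to a better feasible point, which is impossible.

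Splitting a dependence by sign is Radon's device [14], and the probabilistic half is the counting argument of Littlestone and Warmuth, [12], [10], in the form used in [6]. Neither idea is claimed as new. The simplification consists in applying Radon's device directly at the solution, so that all the intermediate theorems drop out.

### 1.2 Problem statement

An observation is a pair $x=(\varphi,y)$ formed by an explanatory variable $\varphi\in\Phi\subseteq\mathbb R^n$ and an outcome $y\in Y\subseteq\mathbb R$. The data are $D_N=(x(1),\dots,x(N))$, and the statistical hypotheses are those of [6].

**Assumption 1 (Stationarity)** *The sequence $x(t)$, $t\ge 1$, is strictly stationary, with an arbitrary marginal law $\mathbb P$.*

**Assumption 2 (Independence)** *The observations $x(t)$, $t\ge1$, are mutually independent.*

The problem is to certify, uniformly in $\mathbb P$, that a model fitted to $D_N$ is likely to cover a new observation. As is implicit in [6], the sets and maps whose probabilities or expectations are taken are understood to be measurable.

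### 1.3 Structure of the paper

Section 2 recalls the models and the identification problem. Section 3 states the reliability results and compares the proof with earlier ones. Section 4 carries out the geometric step on a small example, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Interval predictor models and their identification

We adopt the framework of [6], indexing the models by their optimization variables. A class of IPMs is a family of interval-valued maps
$$\varphi\mapsto I_z(\varphi)\subseteq Y,\qquad z\in Z\subseteq\mathbb R^d,\quad d\ge1,$$
and a cost $f:Z\to\mathbb R$ measures the width of a model.

**Definition 1 (Reliability)** *The reliability of $I_z$ is $R(z)=\mathbb P\{(\varphi,y):\ y\in I_z(\varphi)\}$.*

Observation $x(t)$ generates the constraint set
$$Z_t=\{z\in Z:\ y(t)\in I_z(\varphi(t))\}.$$
For a fixed $k$, a discarding rule $\mathscr A$ inspects the whole data set and returns the set $\mathscr A(D_N)$ of the $N-k$ indexes to be retained.

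**Problem 1 (Identification with $k$ discarded observations)** *Find*
$$\widehat z=\arg\min_{z\in Z} f(z)\quad\text{subject to}\quad z\in Z_t,\ \ t\in\mathscr A(D_N).$$

This is Problem 1′ of [6], where $f(z)$ is written $\mu_Q$ and $I_{\widehat z}$ is written $\widehat I^{\mathscr A}_{N,k}$.

**Assumption 3 (Convexity)** *The set $Z$, the function $f$ and, for all values of the observations, the sets $Z_t$ are convex.*

## 3 Reliability of IPMs

For integers $0\le k<m$ and for $p\in[0,1]$, let
$$b_{m,k}(p)=\sum_{i=0}^{k}\binom mi p^i(1-p)^{m-i}$$
be the probability of at most $k$ successes in $m$ independent trials with success probability $p$.

### 3.1 Independent observations

The following is the main theorem of [6].

**Theorem 1** *Let Assumptions 1–3 hold, and suppose that Problem 1 has a unique solution with probability one. Then, for every $\varepsilon\in(0,1)$ and $0\le k<N-d$, whatever the rule $\mathscr A$,*
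$$\mathbb P^N\{R(\widehat z)\ge1-\varepsilon\}>1-\beta,\qquad \beta=\binom Nd\, b_{N-d,k}(\varepsilon). \tag{1}$$

The proof is given in Appendix A.

Taking the factor $(1-\varepsilon)^{N-d}$ out of the sum turns $\beta$ into the expression in equations (13) and (14) of [6]. Thus (1) is exactly the original bound.

**Remark 1** Nothing is assumed about subproblems with fewer constraints: they may have several solutions or none. Closedness, compactness, interior points and non-degeneracy play no role either. This is convenient for the ellipsoidal models of [6], whose shape matrix ranges over an open cone. ⋆

**Remark 2** The discarded observations need not be violated by $\widehat z$. Moreover, the exceptional event constructed in the proof does not depend on $\mathscr A$. Outside this one event, whose probability is less than $\beta$, every choice of $N-k$ constraints that has a unique solution gives reliability at least $1-\varepsilon$. When there are several solutions, the same holds for the lexicographically first one, provided it exists. ⋆

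### 3.2 Dependent observations

Theorem 4 of [6] extends the bound to $M$-dependent data. It is stated there without proof, with the indication that the model should be tested on well-separated observations. We record the result under the customary meaning of $M$-dependence: for every $t$, the families $(x(s))_{s\le t}$ and $(x(s))_{s>t+M}$ are independent. This asks more than the pairwise wording of Definition 5 in [6].

**Theorem 2** *Let Assumptions 1 and 3 hold, let $x(t)$ be $M$-dependent in the above sense, and suppose that Problem 1 has a unique solution with probability one. Put $W=\lceil (N-d(2M+1))/(M+1)\rceil$. Then, for every $\varepsilon\in(0,1)$ and $0\le k<W$,*
$$\mathrm{Prob}\{R(\widehat z)\ge1-\varepsilon\}>1-\binom Nd\, b_{W,k}(\varepsilon).$$

The proof is given in Appendix B.

### 3.3 Reviewing the earlier proofs

The proof in [6] starts from the theorem of [4] that a convex program has at most $d$ support constraints, that is, constraints whose removal improves the optimum. A derivation of this theorem from Helly's theorem is found in [5]. The other constraints are then eliminated one at a time, and a union bound over the surviving sets gives (1). In [13], the same expression appears in a general compression theorem (Theorem 4 there), whose application to convex programs again passes through the support constraint theorem.

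Sharper tail bounds are obtained, by longer arguments, in [7] for $k=0$ and in [8] when the discarded constraints are violated. More recently, [2] has used exchangeability to bound the *mean* risk under a stability assumption. In [3], sharp bounds are derived for decision rules of LP type and applied to optimal and sequential discarding. The fact that $d$ constraints suffice for a convex program is there taken from earlier work.

The shortest earlier route to Theorem 1 that we know combines the count of [6] with a direct use of Helly's theorem, along the lines of [11], [1] and [9, Section 6.5.1]. Written out in full, its geometric half has four stages:

1. Prove Radon's lemma from an affine dependence among $d+2$ points.
2. Deduce Helly's theorem by induction on the number of sets.
3. Apply Helly's theorem to the constraints together with the convex set of points better than $\widehat z$, and check that the resulting subfamily contains that set.
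4. Enlarge the selected constraints to exactly $d$.

Appendix A replaces these stages by one minimal choice and one identity, equation (A.1). The reason this is possible is that $\widehat z$ already satisfies every retained constraint. It can therefore serve as the origin and absorb any unused weight in a convex combination, so that a plain linear dependence is enough. The minimal choice takes over the work of both the induction and the enlargement.

This comparison is between complete arguments. For a reader who takes Helly's theorem for granted, stages 3 and 4 are as brief as our geometric step, but the difficulty then resides in the quoted theorem. In the probabilistic half we only shorten the presentation and replace a differentiation by a standard coupling. The lexicographic treatment of ties is also standard, see [1] and [4].

## 4 A numerical example

The geometric step can be watched at work on a feasible point that is not optimal. Take $d=2$, $z=(\vartheta,\gamma)$, $I_z(\varphi)=[\vartheta\varphi-\gamma,\ \vartheta\varphi+\gamma]$ and $f(z)=\gamma$. The observations $(1,-1)$, $(1,1)$ and $(0,2)$ give the constraints
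$$Z_1:\ |\vartheta+1|\le\gamma,\qquad Z_2:\ |\vartheta-1|\le\gamma,\qquad Z_3:\ 2\le\gamma .$$

The point $\bar z=(0,4)$ is feasible. The points $(3,3)$, $(-3,3)$ and $(0,1)$ have lower cost, and they violate only the first, only the second and only the third constraint, respectively. Their displacements from $\bar z$ are $v_1=(3,-1)$, $v_2=(-3,-1)$ and $v_3=(0,-3)$, and $3v_1+3v_2-2v_3=0$. Hence
$$w=\bar z+\tfrac38v_1+\tfrac38v_2=\bar z+\tfrac14v_3=(0,\tfrac{13}4).$$
The first expression omits $v_3$, which shows that $w\in Z_3$. The second omits $v_1$ and $v_2$, which shows that $w\in Z_1\cap Z_2$. Three infeasible improvements have thus produced a feasible one, something that cannot happen at the optimum.

## 5 Conclusions

For independent, identically distributed data and a convex identification problem with a unique solution, the reliability bound of [6] follows from two elementary facts. More than $d$ vectors in $\mathbb R^d$ are linearly dependent, and the number of errors of a fixed model on independent observations is binomial. The first fact produces the factor $\binom Nd$ in (1), and the second produces the factor $b_{N-d,k}(\varepsilon)$.

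## Appendix

### A Proof of Theorem 1

For $z,z'\in Z$, call $z$ *better* than $z'$ if the first nonzero entry of
$$\big(f(z)-f(z'),\ z-z'\big)\in\mathbb R^{d+1}$$
is negative. This orders $Z$ totally: by cost first, and lexicographically in case of a tie. For a nonempty $H\subseteq\{1,\dots,N\}$, let $z_H$ be the best point of $\bigcap_{t\in H}Z_t$, if there is one. Its existence and its value depend only on the observations indexed by $H$. A unique solution of Problem 1 satisfies $\widehat z=z_{\mathscr A(D_N)}$.

**Step 1: $\widehat z=z_H$ for some set $H$ of $d$ indexes.**

Take a smallest $H\subseteq\mathscr A(D_N)$ such that $|H|\ge d$ and $z_H=\widehat z$, and suppose that $|H|>d$. By minimality, for each $t\in H$ there is a point $\widehat z+v_t$ that is better than $\widehat z$ and lies in every $Z_s$ with $s\in H\setminus\{t\}$.

There are more than $d$ vectors $v_t$, so $\sum_{t\in H}a_tv_t=0$ for coefficients that are not all zero. Rescale them so that $\sum_t|a_t|=1$ and some $a_t$ is positive, and set
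$$w=\widehat z+\sum_{t:\,a_t>0}a_tv_t=\widehat z+\sum_{t:\,a_t<0}|a_t|\,v_t. \tag{A.1}$$
Each expression is a convex combination of $\widehat z$ and of the points $\widehat z+v_t$ whose indexes occur in its sum.

*The point $w$ satisfies all constraints in $H$.* Any $s\in H$ is absent from at least one of the two sums. All the points in that convex combination lie in $Z_s$, and hence so does $w$.

*The point $w$ is better than $\widehat z$.* The vector
$$\sum_{t:\,a_t>0}a_t\big(f(\widehat z+v_t)-f(\widehat z),\ v_t\big)$$
has a negative first nonzero entry, because each of its terms does. By convexity of $f$, the vector $(f(w)-f(\widehat z),\,w-\widehat z)$ differs from it at most by having a smaller first entry, so it has the same property.

These two facts contradict $z_H=\widehat z$. Therefore $|H|=d$.

**Step 2: testing $z_H$ on the other observations.**

Write $b=b_{N-d,k}$. The value $b(p)$ is the probability that at most $k$ of $N-d$ independent uniform points of $[0,1]$ fall in $[0,p]$. Raising $p$ from $\varepsilon$ to a larger value shrinks this event and, since $k<N-d$, removes from it the outcomes with all points in $(\varepsilon,p]$. Thus $b(p)<b(\varepsilon)$ for $\varepsilon<p\le1$.

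For each *fixed* set $H$ of $d$ indexes, let $E_H$ be the event that $z_H$ exists, $R(z_H)<1-\varepsilon$, and $z_H$ violates at most $k$ of the $N-d$ constraints outside $H$. Condition on the observations in $H$. If $z_H$ exists, it is now fixed, and it violates the other constraints independently, each with probability $p=1-R(z_H)$. The conditional probability of $E_H$ is therefore either $0$ or $b(p)$ with $p>\varepsilon$. In both cases it is less than $b(\varepsilon)$, and so $\mathbb P^N(E_H)<b(\varepsilon)$.

The solution $\widehat z$ can violate only the $k$ discarded constraints. By Step 1, if $R(\widehat z)<1-\varepsilon$, then some $E_H$ occurs. Consequently,
$$\mathbb P^N\{R(\widehat z)<1-\varepsilon\}\le\sum_{|H|=d}\mathbb P^N(E_H)<\binom Nd\, b(\varepsilon)=\beta. \qquad\square$$

### B Proof of Theorem 2

Step 1 is deterministic and remains valid. Fix a set $H$ of $d$ indexes. At least $N-d(2M+1)$ indexes lie at distance greater than $M$ from $H$, and at least $W$ of these have the same residue modulo $M+1$. Fix a set $T_H$ of $W$ such indexes.

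Cut $H\cup T_H$ wherever two consecutive elements differ by more than $M$. By $M$-dependence, the resulting blocks of observations are mutually independent, and each element of $T_H$ forms a block by itself. Given the observations in $H$, those in $T_H$ are thus independent with law $\mathbb P$. Step 2 now applies with violations counted on $T_H$ only and with $W$ in place of $N-d$. $\square$
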